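# A cube-root law for lifted samplers on lattice paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted sampler on a partially-ordered state-space carries one direction variable, which tells it whether to move up or down the order. General comparisons with Metropolis–Hastings bound what can be lost by lifting. We determine what is gained for a class of high-dimensional targets. The states are periodic $\pm1$ lattice paths with $n$ steps. The target is a Laplace weight on the mean height, at scale $\sqrt n$, modified by a bounded Lipschitz potential. We study the single-site lifted sampler that reverses its direction only when a valid path is rejected. Its worst-case integrated autocorrelation time, over all square-integrable functions, is of order $n^{17/6}$ up to a logarithmic factor. That of its Metropolis–Hastings counterpart, which has the same cost per iteration, is of order $n^3$. More generally, for these targets, reversing about once every $\tau\le\sqrt n$ sweeps improves the worst case by a factor $\tau^{1/3}$, up to a power of $\log\tau$. The exponent comes from Kardar–Parisi–Zhang superdiffusion. The main tool is a new Poincaré inequality for the totally asymmetric exclusion process.

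**Keywords:** asymptotic variance; exclusion process; Markov chain Monte Carlo methods; non-reversible Markov chains; partial order.

## 1. Introduction

### 1.1. Lifted samplers: context, known guarantees and an open question

Suppose that we want to sample from a distribution $\pi$ on a discrete, partially-ordered set. A Metropolis–Hastings (MH) algorithm decides afresh at each iteration whether to go up or down. A *lifted* sampler stores a direction $\nu\in\{-1,+1\}$ and keeps it over many iterations, which form an *excursion* (Gustafson, 1998; Chen, Lovász and Pak, 1999; Diaconis, Holmes and Neal, 2000). For a Markov kernel $P$, let $\mathrm{var}(f,P)$ be the asymptotic variance of the ergodic average of $f$. We measure efficiency by the worst-case integrated autocorrelation time
$$\mathrm{IAT}(P):=\sup\{\mathrm{var}(f,P): f\in L^2(\pi),\ \mathrm{Var}_\pi(f)=1\}.$$

Andrieu and Livingstone (2021) show that a lifted sampler is at least as efficient as the version that redraws $\nu$ at each iteration. Gagnon and Maire (2024a) develop lifted samplers for partial orders and compare them with MH through an asymptotic Peskun ordering. Gagnon and Maire (2024b) prove in great generality that lifting costs at most about a factor 2.

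None of these results quantifies a gain. Gagnon and Maire (2024a, Section 6) raise this problem, and expect that a solution has to account for the duration of the excursions. The classical polynomial gains with one direction variable concern chains with a one-dimensional description, such as a walk on a totally-ordered set (Diaconis, Holmes and Neal, 2000) or the Curie–Weiss magnetisation (Turitsyn, Chertkov and Vucelja, 2011; Bierkens and Roberts, 2017). For the critical planar Ising model, no significant acceleration is observed (Vucelja, 2016). The question is whether a single direction variable can accelerate a chain that has many slow modes, most of them unrelated to the rank in the order.

### 1.2. Our contribution: an essentially sharp comparison

We show that it can, and we find the exponent. The states are periodic lattice paths with $n$ steps, ordered coordinatewise. The targets are bounded Lipschitz perturbations of a random-walk prior with a Laplace weight on the mean height (Assumption 1). For the single-site lifted sampler in Algorithm 1 and its MH counterpart, we prove that
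$$c\,n^{17/6}\le \mathrm{IAT}(P_{\rm lifted})\le C\,n^{17/6}(\log n)^{8/3},\qquad c\,n^3\le \mathrm{IAT}(P_{\rm MH})\le C\,n^3 .$$
In *sweeps* of $n$ iterations, the dynamical exponent thus drops from $2$ to $11/6$. This is the case $\tau=\sqrt n$ of a cube-root law for these targets: excursions of $\tau\in[1,\sqrt n]$ sweeps divide the worst-case variance by $\tau^{1/3}$, up to a logarithmic factor (Theorem 2).

### 1.3. Interface growth: the source of the gain

During an upward excursion, the path grows as its local minima are filled. Its increments then essentially follow the totally asymmetric simple exclusion process (TASEP). The next excursion erodes the path and cancels the average displacement. It does not, however, restore the local shape.

In $\tau$ sweeps, the reversible dynamics forgets the shape over a length $\tau^{1/2}$. TASEP belongs to the Kardar–Parisi–Zhang (KPZ) class and forgets it over a length $r\approx\tau^{2/3}$ (van Beijeren, Kutner and Spohn, 1985). An excursion should therefore be worth one sweep of a Gibbs sampler with blocks of length $r$. That sampler needs $(n/r)^2$ sweeps, which suggests a total of $\tau(n/r)^2=n^2\tau^{-1/3}$ sweeps. Most of our work consists in making this comparison rigorous for all functions at once.

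### 1.4. Organization of the paper

Section 2 defines the targets and the samplers, and reviews related work. Section 3 presents the Poincaré inequality for the growth process. Section 4 states the results for lifted samplers, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2. Lifted samplers for lattice paths

### 2.1. State-space and target distributions

Let $n$ be even, $\mathbb Z_n:=\mathbb Z/n\mathbb Z$, and
$$\mathcal X:=\{x\in\mathbb Z^{\mathbb Z_n}: |x_i-x_{i-1}|=1\text{ for all }i,\ x_0\text{ even}\}.$$
This countable set is partially ordered coordinatewise. We write $\eta_i:=x_i-x_{i-1}$ for the increments and $m(x):=n^{-1}\sum_i x_i$ for the mean height.

Site $i$ is a *valley* if $(\eta_i,\eta_{i+1})=(-1,+1)$, and a *peak* if $(\eta_i,\eta_{i+1})=(+1,-1)$. The involution $s_i$ replaces $x_i$ by $x_{i-1}+x_{i+1}-x_i$, and thus exchanges $\eta_i$ and $\eta_{i+1}$. Valleys and peaks alternate around the circle, so they are equally numerous. We denote their common number by $k(x)\in[1,n/2]$. Every state therefore has as many upper as lower neighbours, which is the balance that Gagnon and Maire (2024a, Section 4.1) identify as ideal.

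**Assumption 1 (Target).** We have $\pi\propto e^{-\Phi}$ where, for constants $\kappa>0$ and $K\ge2$, and all $x$ and $i$,
$$|\Phi(s_ix)-\Phi(x)|\le Kn^{-3/2},\qquad \big|\Phi(x)-\kappa|m(x)|/\sqrt n\big|\le K.$$

The first condition says that $\Phi$ is a Lipschitz function of the rescaled path $x/\sqrt n$, for the normalized $L^1$ distance. An example is
$$\Phi(x)=\frac{\kappa|m(x)|}{\sqrt n}+\frac1n\sum_i v\Big(\frac in,\frac{x_i}{\sqrt n}\Big),$$
with $v$ bounded, and uniformly Lipschitz in its second argument. Another is a posterior distribution for a periodic function, with prior proportional to $e^{-\kappa|m|/\sqrt n}$ and a bounded Lipschitz log-likelihood. In both, $n\to\infty$ corresponds to refining the mesh. No convexity or symmetry is required.

### 2.2. Algorithms

Let $\delta_i$ be the $i$-th coordinate vector.

> **Algorithm 1** (A lifted sampler for lattice paths). From the state $(x,\nu)$:
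> 1. Draw $i$ uniformly in $\mathbb Z_n$ and set $y=x+2\nu\delta_i$.
> 2. If $y\notin\mathcal X$, remain at $(x,\nu)$.
> 3. If $y\in\mathcal X$, move to $(y,\nu)$ with probability $1\wedge\pi(y)/\pi(x)$, and to $(x,-\nu)$ otherwise.

The kernel $P_{\rm MH}$ is obtained by redrawing $\nu$ uniformly before each iteration. It is the usual single-site Metropolis algorithm.

We also analyse other reversal rules. Set $T_\nu(x,y):=n^{-1}(1\wedge\pi(y)/\pi(x))$ for $y=x+2\nu\delta_i\in\mathcal X$, and $T_\nu(x):=\sum_yT_\nu(x,y)$. Let $\rho_\pm$ satisfy
$$0\le\rho_\nu\le1-T_\nu,\qquad \rho_+-\rho_-=T_--T_+ .\tag{1}$$
The kernel $P_\rho$ moves from $(x,\nu)$ to $(y,\nu)$ with probability $T_\nu(x,y)$, moves to $(x,-\nu)$ with probability $\rho_\nu(x)$, and otherwise stays in place. This is Algorithm 2 of Gagnon and Maire (2024a), with proposals uniform over the $n$ sites. It leaves $\bar\pi:=\pi\otimes\mathcal U\{-1,+1\}$ invariant.

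Three choices are of particular interest:
$$\rho^{\rm a}_\nu=k/n-T_\nu,\qquad \rho^*_\nu=(T_{-\nu}-T_\nu)_+,\qquad \rho^{\rm w}_\nu=1-T_\nu .$$
The first gives Algorithm 1. The second reverses as rarely as (1) allows. The third reverses after every failed proposal, including those that are not paths. Under Assumption 1,
$$\rho_\nu^*\le\rho_\nu^{\rm a}\le Kn^{-3/2}/2.\tag{2}$$

### 2.3. Related work about non-reversible sampling and exclusion processes

KPZ exponents are known to govern some non-reversible chains that never have to turn back. Kapfer and Krauth (2017) observed this for hard spheres on a circle. Schmid and Sly (2022) proved that TASEP on a half-filled circle mixes in time of order $n^{3/2}$. In our setting, the target forces a reversal after about $\sqrt n$ sweeps, long before that time. We need to know how much an incomplete run contributes, and that the reverse run does not undo it.

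Richer auxiliary variables can give larger gains. Examples on discrete spaces include the lifted TASEP of Essler and Krauth (2023), the mixture sampler of Ascolani, Manildo and Zanella (2025), the Hamiltonian dynamics of Barboni, Grazzi and Zanella (2026), and the event chains of Suwa (2026). We do not claim that Algorithm 1 is the fastest sampler for our targets. Our purpose is to determine what the partial order and one direction variable achieve by themselves.

We use two deep results on TASEP: the mixing bound with open boundaries of Schmid (2023), and the diffusivity bound of Balázs and Seppäläinen (2010). We also borrow several techniques. These are the variational description of growth (Seppäläinen, 1999), the path-crossing arguments of last-passage percolation, the comparison of long and short exchanges (Quastel, 1992), and a two-scale decomposition in the spirit of Grunewald et al. (2009). To our knowledge, the comparison with a block sampler, the resulting inequality and the exponent $11/6$ are new.

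## 3. A Poincaré inequality for the growth process

Throughout, constants depend only on $\kappa$ and $K$, and $n$ is larger than a threshold that depends only on them. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Norms and scalar products are those of $L^2(\pi)$ or $L^2(\bar\pi)$ unless indicated otherwise.

An *edge* is a pair $e=(x,y)$ of paths with $y=x+2\delta_i$ for some $i$. We set
$$Q(e):=\pi(x)\wedge\pi(y),\quad \nabla u(e):=u(y)-u(x),\quad \bar u(e):=\frac{u(x)+u(y)}2,\quad D(u):=\sum_eQ|\nabla u|^2 .$$
The Dirichlet form of $P_{\rm MH}$ is $D/(2n)$. The *growth process* $X_t$ fills each valley at rate 1, and $X_t^x$ denotes this process started at $x$. Its generator, and that of the erosion process, are
$$L_+u(x):=\sum_{i\text{ valley}}\big(u(s_ix)-u(x)\big),\qquad L_-u(x):=\sum_{i\text{ peak}}\big(u(s_ix)-u(x)\big).$$

We want to compare growth with a block Gibbs sampler. The comparison cannot be uniform over the states, because growth is slow to erase a perturbation lying at the bottom of a deep valley. We therefore give each block update a weight that reflects its surroundings.

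Let $r$ be a positive integer. A *block* $\Lambda$ is a set of consecutive increments $\eta_{o+1},\dots,\eta_{o+|\Lambda|}$ with $2r\le|\Lambda|\le4r$. Let $R_\Lambda(x,\cdot)$ be the law of the path obtained by permuting these increments uniformly, changing only the heights strictly between $o$ and $o+|\Lambda|$. With $N_j:=4^{q+j}r$, define
$$b_\Lambda(x,x'):=\min_{1\le j\le q}N_j^{-1/2}\Big[\max(x_{o-N_j},x_{o+N_j})-\min_{0\le i\le4r}(x_{o+i}\wedge x'_{o+i})\Big]_+,\qquad \omega_\Lambda:=e^{-Ab_\Lambda^2}.$$
Here $A$ and $q$ are absolute constants, fixed in Lemmas 3 and 4. A family of blocks is *admissible* if each increment belongs to at most two of them. For such a family, set
$$B(G):=\sum_\Lambda\sum_{x,x'}\pi(x)R_\Lambda(x,x')\,\omega_\Lambda(x,x')\,|G(x)-G(x')|^2 .$$

The first proposition says that the randomness produced by growth controls $B$. The second says that the weights do not slow the block sampler down.

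**Proposition 1.** Suppose that Assumption 1 holds. There are constants $r_0$ and $C_0$ with the following property. If $r\ge r_0$, $N_q\le n^{1/3}$ and $t\ge C_0r^{3/2}(\log r)^2$, then for every admissible family and every bounded $u$, the function $G=e^{tL_+}u$ satisfies
$$B(G)\lesssim\sum_x\pi(x)\,\mathrm{Var}\big(u(X_t^x)\big)+rD(G).$$

**Proposition 2.** Suppose that Assumption 1 holds and that $N_q\le n^{1/3}$. There is an admissible family such that, for all $G\in L^2(\pi)$,
$$\mathrm{Var}_\pi(G)\lesssim (n/r)^2B(G)+n^{11/6}D(G).$$

For $1\le\tau\le\sqrt n$, let
$$\Theta:=n^2\tau^{-1/3}(\log2\tau)^{8/3}.$$

**Theorem 1 (A Poincaré inequality at the KPZ scale).** Suppose that Assumption 1 holds. For all $\tau\in[1,\sqrt n]$, $\lambda\in\mathbb R$ and complex $u\in L^2(\pi)$, and for either sign,
$$\mathrm{Var}_\pi(u)\lesssim\Theta\Big(D(u)+\tau\|(L_\pm-\mathrm i\lambda)u\|^2\Big).$$

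The usual Poincaré inequality is $\mathrm{Var}_\pi(u)\lesssim n^2D(u)$. Theorem 1 improves it by essentially $\tau^{1/3}$ for functions that are nearly harmonic for growth, or for erosion, over a time $\tau$. The two components of a solution to the Poisson equation of $P_\rho$ are functions of this kind.

## 4. The cube-root law

The next assumption specifies the duration of the excursions.

**Assumption 2 (Excursions of $\tau$ sweeps).** For some $\tau\in[1,\sqrt n]$:

- (i) $n\rho_\nu(x)\le K/\tau$ for all $(x,\nu)$;
- (ii) either $\tau=\sqrt n$, or $n(\rho_+(x)+\rho_-(x))\ge1/(K\tau)$ for all $x$.

By (2), the rules $\rho^{\rm a}$ and $\rho^*$ satisfy it with $\tau=\sqrt n$. No lower bound on $\rho$ is needed in that case, because the target itself forces reversals. Any other value of $\tau$ is realized by $\rho=\rho^{\rm a}+1/(n\tau)$.

**Theorem 2 (Cube-root law).** Suppose that Assumption 1 holds and that $\rho$ satisfies (1).

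- (a) We have $\mathrm{IAT}(P_{\rm MH})\asymp n^3$ and $\mathrm{IAT}(P_\rho)\lesssim n^3$.
- (b) Under Assumption 2(i), $\mathrm{IAT}(P_\rho)\lesssim n^3\tau^{-1/3}(\log2\tau)^{8/3}$.
- (c) Under Assumption 2(ii), $\mathrm{IAT}(P_\rho)\gtrsim n^3\tau^{-1/3}$.

**Corollary 1.** Suppose that Assumption 1 holds. For Algorithm 1, and for $\rho=\rho^*$,
$$n^{17/6}\lesssim\mathrm{IAT}(P_\rho)\lesssim n^{17/6}(\log n)^{8/3}.$$
The lower bound holds for every $\rho$ satisfying (1). For $\rho=\rho^{\rm w}$, we have $\mathrm{IAT}(P_\rho)\asymp n^3$.

These statements compare worst cases, and do not say that each function gains the same factor. The lower bounds for both samplers are, however, proved with a single function,
$$f_0(x):=\sum_{-n/2<i\le n/2}a_i\eta_i,\qquad a_i:=(n/8-|i|)_+ .\tag{3}$$
Under Assumption 2, its asymptotic variance is therefore divided by $\tau^{1/3}$, up to the logarithmic factor. This function is essentially the difference between the areas under two adjacent arcs of the path. It is invariant under vertical translation, so the direction variable does not act on it directly.

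Theorem 1 also controls convergence to equilibrium. Consider the sampler whose iterations occur at the times of a unit-rate Poisson process. Let $t_{\rm rel}$ be the first time $t$ at which the norm of $e^{t(P_\rho-I)}$ on the centred functions of $L^2(\bar\pi)$ is at most $1/e$.

**Theorem 3 (Relaxation time).** Suppose that Assumptions 1 and 2 hold and that $\rho$ satisfies (1). Then
$$n^3\tau^{-1/3}\lesssim t_{\rm rel}\lesssim n^3\tau^{-1/3}(\log2\tau)^{8/3}.$$

## 5. Discussion

Lifting is usually understood as a way of crossing a partial order quickly from bottom to top. For lattice paths it has a second effect: long monotone runs randomize the shape of the path faster than reversible moves do. This accelerates even the slowest mode, by a factor that is neither bounded nor ballistic. The reversal rule matters, since reversing at proposals that are not paths removes the polynomial gain entirely.

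Our results have three limitations. First, the upper and lower bounds differ by a logarithmic factor, which we expect to be an artefact of Lemma 3. Second, the perturbation of the prior is bounded. The upper bounds use this only through Lemma 1 and the estimate on $\pi(V)$ in Lemma 2. Third, proposals are uniform over the sites. We do not analyse proposals normalized by a state-dependent constant, such as locally-balanced ones.

It would be interesting to study other orders whose upper and lower degrees almost agree. Young's lattice is a natural candidate, since the two degrees differ there by exactly one.

## References

Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49**.

Ascolani, F., Manildo, P. and Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

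Balázs, M. and Seppäläinen, T. (2010). Order of current variance and diffusivity in the asymmetric simple exclusion process. *Ann. of Math.* **171**.

Barboni, R., Grazzi, S. and Zanella, G. (2026). Hamiltonian dynamics for sampling on discrete spaces. arXiv:2608.17961.

Bierkens, J. and Roberts, G. (2017). A piecewise deterministic scaling limit of lifted Metropolis–Hastings in the Curie–Weiss model. *Ann. Appl. Probab.* **27**.

Chen, F., Lovász, L. and Pak, I. (1999). Lifting Markov chains to speed up mixing. *Proc. 31st ACM STOC*.

Diaconis, P., Holmes, S. and Neal, R. M. (2000). Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* **10**.

Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* **18**.

Duchi, E. and Schaeffer, G. (2005). A combinatorial approach to jumping particles. *J. Combin. Theory Ser. A* **110**.

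Essler, F. H. L. and Krauth, W. (2023). Lifted TASEP: a Bethe ansatz integrable paradigm for non-reversible Markov chains. arXiv:2306.13059.

Gagnon, P. and Maire, F. (2024a). An asymptotic Peskun ordering and its application to lifted samplers. *Bernoulli* **30**. arXiv:2003.05492.

Gagnon, P. and Maire, F. (2024b). Theoretical guarantees for lifted samplers. arXiv:2405.15952.

Grunewald, N., Otto, F., Villani, C. and Westdickenberg, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* **45**.

Gustafson, P. (1998). A guided walk Metropolis algorithm. *Stat. Comput.* **8**.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**.

Kaigh, W. D. (1976). An invariance principle for random walk conditioned by a late return to zero. *Ann. Probab.* **4**.

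Kapfer, S. C. and Krauth, W. (2017). Irreversible local Markov chains with rapid convergence towards equilibrium. *Phys. Rev. Lett.* **119**.

Quastel, J. (1992). Diffusion of color in the simple exclusion process. *Comm. Pure Appl. Math.* **45**.

Schmid, D. (2023). Mixing times for the TASEP in the maximal current phase. *Ann. Probab.* **51**. arXiv:2104.12745.

Schmid, D. and Sly, A. (2022). Mixing times for the TASEP on the circle. arXiv:2203.11896.

Seppäläinen, T. (1999). Existence of hydrodynamics for the totally asymmetric simple $K$-exclusion process. *Ann. Probab.* **27**.

Shapiro, L. W. and Zeilberger, D. (1982). A Markov chain occurring in enzyme kinetics. *J. Math. Biol.* **15**.

Suwa, H. (2026). Discrete event-chain Monte Carlo algorithm. arXiv:2611.41876.

Turitsyn, K. S., Chertkov, M. and Vucelja, M. (2011). Irreversible Monte Carlo algorithms for efficient sampling. *Phys. D* **240**.

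van Beijeren, H., Kutner, R. and Spohn, H. (1985). Excess noise for driven diffusive systems. *Phys. Rev. Lett.* **54**.

Vucelja, M. (2016). Lifting: a nonreversible Markov chain Monte Carlo algorithm. *Amer. J. Phys.* **84**.

Wei, D. (2021). Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.* **64**.

## Appendix A: Proofs of theoretical results and useful lemmas

### A.1. Quoted results and elementary facts

**(R1)** In the open TASEP on $M$ sites, particles enter on the left, jump to the right and exit on the right, all at rate 1 and subject to exclusion. Its worst-case total-variation mixing time is $O(M^{3/2}\log M)$ (Schmid, 2023). Encode a configuration as a lattice path, with particles as down-steps. Its stationary probability is proportional to the number of lattice paths with the same endpoints that lie weakly above it (Shapiro and Zeilberger, 1982; Duchi and Schaeffer, 2005).

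**(R2)** For TASEP on $\mathbb Z$ started from independent fair signs, $p_t(j):=\mathbb E[\eta_j(t)\eta_0(0)]$ is a probability distribution on $\mathbb Z$, and $\sum_jj^2p_t(j)\lesssim(1+t)^{4/3}$ (Balázs and Seppäläinen, 2010, equation (2.10) and Theorem 2.2).

**(R3)** Let $\eta$ be a uniform rearrangement of $M$ given signs, and let $\eta^{ij}$ be $\eta$ with entries $i$ and $j$ exchanged. Then
$$\mathrm{Var}(F)\lesssim M^{-1}\sum_{i<j}\mathbb E\big(F(\eta^{ij})-F(\eta)\big)^2\lesssim M^2\sum_{i<M}\mathbb E\big(F(\eta^{i,i+1})-F(\eta)\big)^2$$
(Diaconis and Shahshahani, 1987; Quastel, 1992).

**(R4)** Let $H$ be a bounded operator on a Hilbert space. Suppose that $\mathrm{Re}\langle F,HF\rangle\ge0$ and $\|(H-\mathrm i\lambda)F\|\ge\gamma\|F\|$ for all $F$ and all real $\lambda$. Then $\|e^{-tH}\|\le5e^{-\gamma t}$ (Wei, 2021).

Independent uniform rearrangements of signs are negatively associated (Joag-Dev and Proschan, 1983). Separating positive and negative coefficients by the Cauchy–Schwarz inequality, and applying Hoeffding's lemma, gives for such variables
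$$\mathbb E\exp\Big(\sum_ic_i(\eta_i-\mathbb E\eta_i)\Big)\le\exp\Big(\sum_ic_i^2\Big).\tag{4}$$

For two paths $x$ and $y$, a site minimizing $x_i$ among those with $x_i<y_i$ is a valley of $x$. It follows that $x$ and $y$ are joined by $\frac12\sum_i|x_i-y_i|$ flips, so that
$$|\Phi(x)-\Phi(y)|\le Kn^{-3/2}\sum_i|x_i-y_i|.\tag{5}$$

Let $\upsilon$ be the uniform law on increment sequences with sum zero, and let $W:=(1+m^2/n)^{-1}$. The paths with given increments form a *line* $\{x+2j:j\in\mathbb Z\}$. Summing along lines and using Assumption 1, every function $p\ge0$ of the increments satisfies
$$\pi(p)\asymp\pi(pW)\asymp\pi(p/W)\asymp\upsilon(p).\tag{6}$$
We also have $\upsilon(k<n/8)\lesssim e^{-cn}$. Indeed, this holds for independent signs by the bounded-differences inequality, and conditioning on a zero sum costs a factor $O(\sqrt n)$.

For $i\ne j$, let $\sigma_{ij}:=s_is_{i+1}\cdots s_{j-1}\cdots s_{i+1}s_i$, with indices read around the circle. This involution of $\mathcal X$ exchanges $\eta_i$ and $\eta_j$, by adding $\eta_j-\eta_i$ to $x_i,\dots,x_{j-1}$.

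Let $\sigma$ be a product of flips in which each $s_i$ occurs at most four times. Its partial products are bijections that change $\pi$ by a bounded factor. If $F$ depends only on the heights at a set of sites $U$, telescoping therefore gives
$$\|F\circ\sigma-F\|^2\lesssim|U|\sum_{v\in U}\|F\circ s_v-F\|^2,\tag{7}$$
both in $L^2(\pi)$ and in $\ell^2(\mathcal X)$. In $L^2(\pi)$, the sum on the right is comparable to $D(F)$.

### A.2. Three lemmas

**Lemma 1.** If $F\in L^2(\pi)$ depends only on the heights at the sites of $U$, then $\mathrm{Var}_\pi(F)\lesssim n|U|D(F)$.

*Proof.* We may take $F$ real. Let $\mu$ be the law under which $\eta\sim\upsilon$ and, given $\eta$, the path has law $\mu_\eta\propto e^{-\kappa|m|/\sqrt n}$ on its line. Since $\pi\asymp\mu$, it suffices to bound $\mathrm{Var}_\mu(F)$.

Let $\theta x:=x+2$. If $\eta_i=-1$ and $\eta_j=+1$, then $\theta x=\sigma_{ji}\sigma_{ij}x$. Every path has $n^2/4$ such pairs, so averaging (7) over the pairs gives $\|F\circ\theta-F\|^2\lesssim|U|D(F)$. The law $\mu_\eta$ is two-sided geometric at scale $\sqrt n$, and has Poincaré constant $O(n)$ by Cheeger's inequality. Hence
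$$S:=\upsilon\big(\mathrm{Var}_{\mu_\eta}(F)\big)\lesssim n|U|D(F).$$

Let $\tilde F(\eta):=\mu_\eta(F)$. The map $\sigma_{ij}$ changes $m$ by at most 2. It thus sends $\mu_\eta$ to a law with density $1+O(n^{-1/2})$ with respect to $\mu_{\eta^{ij}}$. Consequently,
$$\upsilon\big((\tilde F(\eta^{ij})-\tilde F(\eta))^2\big)\lesssim\|F\circ\sigma_{ij}-F\|^2+S/n\lesssim|U|D(F).$$
By (R3), $\mathrm{Var}_\upsilon(\tilde F)\lesssim n|U|D(F)$. Finally, $\mathrm{Var}_\mu(F)=S+\mathrm{Var}_\upsilon(\tilde F)$. ∎

For $F\in L^2(\bar\pi)$, write $F_\nu:=F(\cdot,\nu)=g+\nu h$. Set
$$\mathcal G:=n(P_\rho-I),\qquad \mathcal E(F):=-\mathrm{Re}\langle F,\mathcal GF\rangle,\qquad V:=n(\rho_++\rho_-).$$
We also use the bounded function $\vartheta:=\arctan(m/\sqrt n)$. On every edge $(x,y)$, it satisfies $\nabla\vartheta\asymp n^{-3/2}W(x)$.

**Lemma 2.** For any $\rho$ satisfying (1), we have $\pi(V)\gtrsim n^{-1/2}$, and
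$$\mathcal E(F)=\tfrac12D(g)+\tfrac12D(h)+\pi(V|h|^2),\tag{8}$$
$$\Big|\sum_eQ\nabla a\Big|\le\pi(V|a|)\qquad\text{for all }a\in L^1(\pi).\tag{9}$$
For every real centred $f\in L^2(\pi)$, the equation $-\mathcal GF=f$ has a real solution in $L^2(\bar\pi)$. This solution satisfies $\mathrm{var}(f,P_\rho)=2n\mathcal E(F)-\|f\|^2$ and
$$\langle a,f\rangle=\sum_eQ\,\nabla a\,\big(\tfrac12\nabla g+\bar h\big)\qquad\text{for all real }a\in L^2(\pi).\tag{10}$$

*Proof.* By invariance, $\mathcal E(F)$ is $n/2$ times the stationary mean squared increment of $F$. This is (8). By (1),
$$\sum_eQ\nabla a=n\,\pi\big(a(T_--T_+)\big)=n\,\pi\big(a(\rho_+-\rho_-)\big),\tag{11}$$
which gives (9). Taking $a=\vartheta$ and using (6) gives $\pi(V)\gtrsim n^{-3/2}\pi(kW)\gtrsim n^{-1/2}$. Moreover, by (8),
$$|\pi(h)|^2\,\pi(V)\le2\mathcal E(F)+2(\sup V)\mathrm{Var}_\pi(h).\tag{12}$$

Lemma 1, (8) and (12) show that $\mathcal E$ is coercive on centred functions, for each $n$. The Lax–Milgram theorem then provides $F$. With $F'=nF$, we have $f=F'-P_\rho F'$. The usual martingale decomposition gives
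$$\mathrm{var}(f,P_\rho)=\|F'\|^2-\|P_\rho F'\|^2=2n\mathcal E(F)-\|f\|^2.$$

It remains to compute $\langle a,-\mathcal GF\rangle$. The moves contribute
$$-\tfrac12\sum_{e=(x,y)}Q\,\big[a(x)\nabla F_+-a(y)\nabla F_-\big]=\sum_eQ\big(\tfrac12\nabla a\nabla g-\bar a\nabla h\big).$$
By (11), the reversals contribute $n\,\pi(ah(\rho_+-\rho_-))=\sum_eQ(\bar a\nabla h+\bar h\nabla a)$. The sum of the two is (10). ∎

We construct the growth process from independent unit-rate Poisson clocks at the sites. When clock $i$ rings, $x_i$ is replaced by $\min(x_{i-1},x_{i+1})+1$.

A *trajectory* is a piecewise constant function $\gamma:[0,t]\to\mathbb Z_n$ with nearest-neighbour jumps. It must not jump at a ring time, and must not be at site $i$ when clock $i$ rings. Its cost $|\gamma|$ is its number of jumps. Then
$$X_t^x(i)=\min\{x_{\gamma(0)}+|\gamma|:\gamma(t)=i\}.\tag{13}$$
Indeed, the right-hand side is 1-Lipschitz in $i$, is constant between rings, and follows the same update rule at each ring.

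For even $N$ with $2N+1<n$, let $\psi_N(j)$ be the least cost of a trajectory that stays in $[-N,N]$ and has $\gamma(0)=j$ and $\gamma(t)=0$. This profile depends only on the clocks in $[-N,N]$.

**Lemma 3.** There are absolute constants $A,c,C>0$ such that, for large $N$, $t\ge CN^{3/2}(\log N)^2$ and $b\ge0$,
$$\mathbb P\Big(\min_{0\le j\le N/2}\psi_N(j)\ge\max\big(\psi_N(-N),\psi_N(N)\big)+b\sqrt N\Big)\ge ce^{-Ab^2}-\frac1N .$$

*Proof.* Read the clocks backwards from time $t$. The profile starts from $j\mapsto|j|$. At a ring, the value at that site becomes one plus the minimum over its neighbours in $[-N,N]$. The increments of the profile thus form an open TASEP on $2N$ sites. By (R1) and submultiplicativity, their law is within $1/N$ of equilibrium in total variation.

It therefore suffices to prove the lower bound $ce^{-Ab^2}$ in equilibrium. We may assume that $b\le\sqrt N/100$, since otherwise the asserted bound is negative for large $N$.

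By (R1), the equilibrium profile is, up to an additive constant, the lower path of a uniformly chosen pair $\psi\le\psi'$ with common endpoints. Write $\psi=S-E$, where $S=(\psi+\psi')/2$ and $E=(\psi'-\psi)/2$. The path $E$ is a lazy simple random walk, conditioned to stay nonnegative and to end at 0. Given $E$, the path $S$ takes independent fair $\pm1$ steps where $E$ is flat, and is constant elsewhere.

The conditioning event has probability of order $N^{-3/2}$, and $\max E/\sqrt N$ is tight (Kaigh, 1976). Using Hoeffding's inequality, we deduce that with probability at least $1/2$ the following holds: $\max E\le C'\sqrt N$, and each of $[-N,0]$ and $[N/2,N]$ contains at least $N/8$ flat steps. Given such an $E$, set $y=b+C'+4$ and consider the independent events
$$S(0)-S(-N)\ge y\sqrt N,\qquad \max_{0\le j\le N/2}|S(j)-S(0)|\le2\sqrt N,\qquad S(N)-S(N/2)\le-y\sqrt N .$$
The second has probability at least $7/8$, by Kolmogorov's inequality. The other two have probability at least $ce^{-Cy^2}$, by the standard lower bound for binomial tails. Since $E(\pm N)=0$, the three events together imply the event in the lemma. ∎

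### A.3. Proof of Proposition 1

We may take $u$ real. Fix a block $\Lambda$, labelled so that $o=0$, and a pair with $R_\Lambda(x,x')>0$. Let $N=N_j$ attain the minimum in $b:=b_\Lambda(x,x')$, and let $\mathcal A$ be the event of Lemma 3. For $r_0$ and $C_0$ large enough,
$$\mathbb P(\mathcal A)\ge c\,\omega_\Lambda(x,x')-1/r.$$
Since $4r\le N/2$, on $\mathcal A$ we have, for both signs,
$$x_{\pm N}+\psi_N(\pm N)\le (x_i\wedge x_i')+\psi_N(i),\qquad 0\le i\le4r.\tag{14}$$

*Step 1: on $\mathcal A$, $X_t^x=X_t^{x'}$, whatever the clocks outside $[-N,N]$ do.* Let $\gamma_\pm$ be trajectories attaining $\psi_N(\pm N)$. Let $\gamma$ be any trajectory that starts at a site $i\in[0,4r]$. By moving its jump times slightly, we may assume that it never jumps at the same time as $\gamma_-$ or $\gamma_+$.

The trajectory $\gamma$ starts strictly between $\gamma_-$ and $\gamma_+$, and these two end at the same site. It must therefore meet one of them, say $\gamma_+$, and it stays in $[-N,N]$ until the first such meeting. Let $c_1$ and $c_2$ be the costs of $\gamma$ and $\gamma_+$ before the meeting, and let $c_3$ be the cost of $\gamma_+$ after it. Then
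$$\psi_N(i)\le c_1+c_3,\qquad \psi_N(N)=c_2+c_3.$$
By (14), $x_N+c_2\le(x_i\wedge x_i')+c_1$. So following $\gamma_+$ until the meeting, and $\gamma$ afterwards, is at least as good as $\gamma$ in (13), for both initial paths. Both minima are thus attained by trajectories that start outside $[0,4r]$, where $x$ and $x'$ agree.

*Step 2: summation over the blocks.* Let $Z_\Lambda^x$ be the conditional expectation of $u(X_t^x)$ given the clocks in the window $[o-N_q,o+N_q]$. Its mean is $G(x)$. By Step 1, $Z_\Lambda^x=Z_\Lambda^{x'}$ on $\mathcal A$. Hence
$$\mathbb P(\mathcal A)\,|G(x)-G(x')|^2\le\mathrm{Var}(Z_\Lambda^x-Z_\Lambda^{x'})\le2\mathrm{Var}(Z_\Lambda^x)+2\mathrm{Var}(Z_\Lambda^{x'}).$$
The kernel $R_\Lambda$ is symmetric, and $\pi(x')\asymp\pi(x)$ by (5). Therefore
$$B(G)\lesssim\sum_x\pi(x)\sum_\Lambda\mathrm{Var}(Z_\Lambda^x)+\frac1r\sum_\Lambda\sum_{x,x'}\pi(x)R_\Lambda(x,x')|G(x)-G(x')|^2 .$$

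Each window meets a bounded number of others. The blocks can thus be split into a bounded number of classes, each with disjoint windows. Within a class, the variables $Z^x_\Lambda-G(x)$ are the projections of $u(X_t^x)$ on mutually orthogonal spaces of centred variables. This gives $\sum_\Lambda\mathrm{Var}(Z_\Lambda^x)\lesssim\mathrm{Var}(u(X_t^x))$. The second term is $O(rD(G))$, by (R3) applied in each block. ∎

### A.4. Proof of Proposition 2

Set
$$d:=\lceil n^{1/12}\rceil,\qquad \ell:=\lfloor n/d\rfloor,\qquad \varepsilon:=n^{-1/6}.$$
Split the increments into $d$ consecutive *cells*, with lengths in $[\ell,2\ell]$. Let $U$ be the set of the $d$ sites that separate them. Split each cell into *segments* with lengths in $[r,2r]$. The blocks are the unions of two consecutive segments of the same cell. They form an admissible family.

Write $\eta_I$ for the average increment over a set $I$. Let $z:=(x_v)_{v\in U}$, and let $\mathcal X_z$ be the set of paths with a given $z$. Let $\mathbb E_z$ be the uniform expectation on $\mathcal X_z$. Under it, the cells are independent uniform rearrangements, so (4) applies. We call $z$ *flat* if $|\eta_J|\le\varepsilon$ for every cell $J$.

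**Lemma 4.** There is an absolute constant $q$ such that $\mathbb E_z[\omega_\Lambda(x,x')^{-2}]\lesssim1$ for every flat $z$ and every block, where $x'\sim R_\Lambda(x,\cdot)$.

*Proof.* Take $o=0$. The path $x'$ is also uniform on $\mathcal X_z$, and $x'_0=x_0$. Bounding the minimum in $b_\Lambda$ by an average gives $b_\Lambda\le Y+M(x)+M(x')$, where
$$Y:=\frac1q\sum_{j=1}^q\frac{|x_{N_j}-x_0|+|x_{-N_j}-x_0|}{\sqrt{N_j}},\qquad M(x):=\max_{0\le i\le4r}\frac{|x_i-x_0|}{\sqrt{N_1}}.$$
The variable $qY$ is a maximum of $4^q$ linear forms in the increments. The squared coefficients of each form sum to at most $8q$. Each form has mean at most $4\varepsilon\sqrt{N_q}\le4$. By (4),
$$\mathbb P_z(Y>4+y)\le4^qe^{-qy^2/32}.$$
By (4) and the chaining bound for processes with sub-Gaussian increments, $\mathbb P_z(M>1+y)\le Ce^{-c4^qy^2}$. Hence
$$\mathbb P_z(b_\Lambda>6+3y)\le C4^qe^{-cqy^2},$$
with absolute constants $c$ and $C$. The constant $A$ does not depend on $q$, so we may choose $q$ with $cq>36A$. Then $e^{2Ab_\Lambda^2}$ has bounded expectation. ∎

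On $\mathcal X_z$, define $w:=\exp(\mathbb E_z\Phi-\Phi)$, which is proportional to $\pi$. By (5),
$$|\log w|\le \frac K{\sqrt n}\cdot\frac1n\sum_i\big(|x_i-\mathbb E_zx_i|+\mathbb E_z|x_i-\mathbb E_zx_i|\big).$$
Each $x_i-\mathbb E_zx_i$ is a sum of at most $2\ell=o(n)$ centred increments. By convexity and (4), for each fixed $a>0$,
$$\sup_z\mathbb E_ze^{a|\log w|}\to1\qquad\text{as }n\to\infty.\tag{15}$$
In particular, $\pi(p)\asymp\sum_z\pi(\mathcal X_z)\mathbb E_z[wp]$ for every $p\ge0$.

We may take $G$ real and centred. Let $\varphi(z):=\mathbb E_zG$. Let $\chi(z)$ be the function of $\max_J|\eta_J|$ that equals 1 below $\varepsilon/2$, equals 0 above $3\varepsilon/4$, and is linear in between. Then
$$\|G\|^2\le3\|G-\varphi\|^2+3\|(1-\chi)G\|^2+3\mathrm{Var}_\pi(\chi\varphi).\tag{16}$$
We bound the three terms in turn.

*Step 1: fluctuations inside the cells.* Let $F:=(G-\varphi)\sqrt w$ on $\mathcal X_z$. By (R3), tensorization and Assumption 1,
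$$\mathrm{Var}_z(F)\lesssim\ell^2\sum_{i\notin U}\mathbb E_z\big[w(G\circ s_i-G)^2\big]+\ell^2n^{-2}\,\mathbb E_zF^2 .$$
Since $\mathbb E_z[Fw^{-1/2}]=0$, (15) gives
$$(\mathbb E_zF)^2=\big(\mathbb E_z[F(1-w^{-1/2})]\big)^2\le o(1)\,\mathbb E_zF^2.$$
Adding these bounds, absorbing the small terms and summing over $z$, we obtain
$$\|G-\varphi\|^2\lesssim\ell^2D(G)\lesssim n^{11/6}D(G).\tag{17}$$

*Step 2: steep cells.* Fix a cell $J$ and a sign. Let $\chi_J$ be the function of $\pm\eta_J$ that equals 0 below $\varepsilon/4$, equals 1 above $\varepsilon/2$, and is linear in between. Set $\Psi:=\sqrt\pi\,G\chi_J$.

The increments sum to zero, so $\eta_J$ is the average of $\eta_i-\eta_j$ over $i\in J$ and $j\in\mathbb Z_n$. For $i\ne j$, since $\sigma_{ij}$ is an involution,
$$\Big|\sum_x(\eta_i-\eta_j)\Psi^2\Big|=\frac12\Big|\sum_x(\eta_i-\eta_j)(\Psi^2-\Psi^2\circ\sigma_{ij})\Big|\le2\|\Psi\|_{\ell^2}\|\Psi-\Psi\circ\sigma_{ij}\|_{\ell^2}.$$
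On the support of $\Psi$, we have $\pm\eta_J\ge\varepsilon/4$. Together with (7), this gives
$$\varepsilon^2\|\Psi\|_{\ell^2}^2\lesssim n\sum_i\|\Psi\circ s_i-\Psi\|_{\ell^2}^2\lesssim n\Big(D(G)+\big(n^{-2}+(\varepsilon\ell)^{-2}\big)\|G\|^2\Big).$$
Here we used that only two flips affect $\chi_J$, each by $O(1/(\varepsilon\ell))$. The sum of the $\chi_J^2$ over cells and signs is at least $(1-\chi)^2$. Since $(\varepsilon\ell)^2\asymp n^{3/2}$, it follows that
$$\|(1-\chi)G\|^2\lesssim n^{17/12}D(G)+n^{-1/12}\|G\|^2.\tag{18}$$

*Step 3: a covariance bound in a flat cell.* For a cell $J$, set
$$D_{z,J}:=\sum_i\mathbb E_z\big[w(G\circ s_i-G)^2\big],\qquad B_{z,J}:=\sum_{\Lambda\subset J}\mathbb E_z\big[w(x)\,\omega_\Lambda(x,x')\,(G(x)-G(x'))^2\big],$$
where the first sum is over the sites of $J$, endpoints included. Let $z$ be flat, let $\eta_i$ be the first or last increment of $J$, and let $\xi$ be a function of the increments outside $J$ with $|\xi|\le1$. We claim that
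$$\big(\mathbb E_z[G\xi(\eta_i-\eta_J)]\big)^2\lesssim rD_{z,J}+\ell r^{-2}B_{z,J}.\tag{19}$$

Number the segments $I_1,I_2,\dots$ of $J$, starting from the one that contains $\eta_i$. Summation by parts gives
$$\eta_i-\eta_J=\sum_{j:\ j,j+1\in I_1}c_j(\eta_j-\eta_{j+1})+\sum_ac_a'\zeta_a,\qquad \zeta_a:=\eta_{I_a}-\eta_{I_{a+1}},$$
with $|c_j|,|c_a'|\le1$. For the first sum, we use
$$\mathbb E_z[G\xi(\eta_j-\eta_{j+1})]=\tfrac12\mathbb E_z[\xi(\eta_j-\eta_{j+1})(G-G\circ s_j)].$$
There are at most $2r$ such terms. By the Cauchy–Schwarz inequality and (15), they contribute $O(rD_{z,J})$ to (19).

For the second sum, let $\Lambda=I_a\cup I_{a+1}$. Since $R_\Lambda$ is symmetric and $R_\Lambda\zeta_a=0$,
$$\mathbb E_z[G\xi\zeta_a]=\mathbb E_z\big[\xi\,\zeta_a(x)\,(G(x)-G(x'))\big].$$
The square of this quantity is at most the term of $B_{z,J}$ indexed by $\Lambda$, multiplied by
$$\mathbb E_z\Big[\frac{\zeta_a^2}{w\,\omega_\Lambda}\Big]\le(\mathbb E_z\zeta_a^8)^{1/4}(\mathbb E_zw^{-4})^{1/4}(\mathbb E_z\omega_\Lambda^{-2})^{1/2}\lesssim\frac1r .$$
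The last bound uses (4), (15) and Lemma 4. There are at most $2\ell/r$ blocks in $J$, so (19) follows from the Cauchy–Schwarz inequality.

*Step 4: the coarse variables.* Let $z$ and $z'=z+2\delta_v$ be flat, with $v\in U$. The flip $s_v$ is a bijection from the paths of $\mathcal X_z$ with a valley at $v$ to the paths of $\mathcal X_{z'}$ with a peak at $v$. Both events have probability at least $1/5$. We have
$$\varphi(z')-\varphi(z)=\mathbb E_z[G\circ s_v-G\mid\text{valley}]+\big(\mathbb E_z[G\mid\text{valley}]-\mathbb E_zG\big)-\big(\mathbb E_{z'}[G\mid\text{peak}]-\mathbb E_{z'}G\big).$$
By (15), the square of the first term is $O(\mathbb E_z[w(G\circ s_v-G)^2])$.

The indicator of a valley is $\alpha\beta$, where $\alpha=(1-\eta_v)/2$ and $\beta=(1+\eta_{v+1})/2$ depend on different cells. Write
$$\alpha\beta-\mathbb E_z[\alpha\beta]=(\alpha-\mathbb E_z\alpha)\beta+(\mathbb E_z\alpha)(\beta-\mathbb E_z\beta).$$
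The second term is thus controlled by (19), and the same applies to the third. Hence
$$(\varphi(z')-\varphi(z))^2\lesssim\sum_{y\in\{z,z'\}}\ \sum_{J\text{ adjacent to }v}\big(rD_{y,J}+\ell r^{-2}B_{y,J}\big).$$

The edges between $\mathcal X_z$ and $\mathcal X_{z'}$ have total $Q$-weight at most $\pi(\mathcal X_z)\wedge\pi(\mathcal X_{z'})$. If $\chi$ is nonzero at one end of an edge, then both ends are flat. Also, $|\nabla\chi|\lesssim1/(\varepsilon\ell)$. Therefore
$$D(\chi\varphi)\lesssim rD(G)+\ell r^{-2}B(G)+d(\varepsilon\ell)^{-2}\|\varphi\|^2 .$$
The function $\chi\varphi$ depends on only $d$ heights, and $r\le n^{1/3}$. Lemma 1 thus gives
$$\mathrm{Var}_\pi(\chi\varphi)\lesssim n^{17/12}D(G)+(n/r)^2B(G)+n^{-1/3}\|\varphi\|^2.\tag{20}$$

Insert (17), (18) and (20) in (16), and use $\|\varphi\|\le\|G\|+\|G-\varphi\|$. For large $n$, the terms in $\|G\|^2$ on the right-hand side are absorbed by the left-hand side. ∎

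### A.5. Proof of Theorem 1

Assumption 1 is preserved by the reflection $x\mapsto-x$, so it suffices to treat $L_+$. By density, we may take $u$ bounded. For bounded $\tau$, the result follows from Lemma 1, so we assume that $\tau$ is large. Set
$$\mathcal K:=D(u)+\tau\|(L_+-\mathrm i\lambda)u\|^2.$$

Start the growth process from $X_0\sim\pi$. Since valleys and peaks are equally numerous, the law of $X_t$ is $e^{tL_-}\pi$. By Assumption 1, $|L_-\pi|\lesssim n^{-1/2}\pi$. Grönwall's lemma then gives
$$\mathbb P(X_t=x)\asymp\pi(x)\qquad\text{for all }t\le\sqrt n.\tag{21}$$

Let $\Gamma(u)(x):=\sum_{i\text{ valley}}|u(s_ix)-u(x)|^2$, so that $\pi(\Gamma(u))\asymp D(u)$. The martingale
$$e^{-\mathrm i\lambda t}u(X_t)-u(X_0)-\int_0^te^{-\mathrm i\lambda s}(L_+-\mathrm i\lambda)u(X_s)\,ds$$
has second moment $\int_0^t\mathbb E\,\Gamma(u)(X_s)\,ds$. By (21), $\mathbb E|e^{-\mathrm i\lambda t}u(X_t)-u(X_0)|^2\lesssim\tau\mathcal K$ for $t\le\tau$. Conditioning on $X_0$, this reads
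$$\sum_x\pi(x)\mathrm{Var}\big(u(X_t^x)\big)+\|e^{-\mathrm i\lambda t}e^{tL_+}u-u\|^2\lesssim\tau\mathcal K,\qquad t\le\tau.\tag{22}$$
Using (21) again,
$$\sum_x\pi(x)\mathrm{Var}\big(u(X_\tau^x)\big)=\int_0^\tau\mathbb E\,\Gamma(e^{(\tau-s)L_+}u)(X_s)\,ds\gtrsim\int_0^\tau D(e^{tL_+}u)\,dt .$$
There is therefore a time $t\in[\tau/2,\tau]$ at which $G:=e^{tL_+}u$ satisfies $D(G)\lesssim\mathcal K$.

Let $r$ be the largest integer with $C_0r^{3/2}(\log r)^2\le\tau/2$. Then $r\asymp\tau^{2/3}(\log\tau)^{-4/3}$. As $\tau$ is large, we have $r\ge r_0$ and $N_q\le\tau^{2/3}\le n^{1/3}$. Proposition 1 and (22) give $B(G)\lesssim\tau\mathcal K$. Proposition 2 then gives
$$\mathrm{Var}_\pi(G)\lesssim(n^2\tau r^{-2}+n^{11/6})\,\mathcal K\lesssim\Theta\mathcal K.$$
Finally, by (22), $\mathrm{Var}_\pi(u)\lesssim\mathrm{Var}_\pi(G)+\tau\mathcal K\lesssim\Theta\mathcal K$. ∎

### A.6. Proof of Theorem 2(a) and (b)

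*(a)* By Lemma 1, the spectral gap of $P_{\rm MH}$ is at least $cn^{-3}$. By (6), the function $f_0$ in (3) has $\mathrm{Var}_\pi(f_0)\asymp\mathrm{Var}_\upsilon(f_0)\asymp n^3$. It also has $D(f_0)\lesssim n$, so the gap is at most $Cn^{-3}$. For a reversible kernel, $\mathrm{IAT}=2/\mathrm{gap}-1$, which proves the first claim.

Let $f$ be centred with $\|f\|=1$, and let $-\mathcal GF=f$. Then
$$\mathcal E(F)^2=\langle f,g\rangle^2\le\mathrm{Var}_\pi(g).\tag{23}$$
Lemma 1 and (8) give $\mathcal E(F)\lesssim n^2$. By Lemma 2, $\mathrm{var}(f,P_\rho)\lesssim n^3$.

*(b)* For any $F\in L^2(\bar\pi)$, Assumption 1 gives the pointwise bound
$$|L_\nu F_\nu-(\mathcal GF)_\nu|\le Kn^{-3/2}\sum_i|F_\nu\circ s_i-F_\nu|+2n\rho_\nu|h|.$$
Under Assumption 2(i), we have $(n\rho_\nu)^2\le KV/\tau$. By (8), the squared norm of the right-hand side is thus $O(\mathcal E(F)/\tau)$. Apply Theorem 1 to $F_+$ with $L_+$, and to $F_-$ with $L_-$. For every real $\lambda$, this gives
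$$\mathrm{Var}_\pi(g)+\mathrm{Var}_\pi(h)\lesssim\Theta\big(\mathcal E(F)+\tau\|(\mathcal G-\mathrm i\lambda)F\|^2\big).\tag{24}$$

Take $\lambda=0$ and $F$ as in (23). Then $\mathcal E(F)^2\lesssim\Theta(\mathcal E(F)+\tau)$. Since $\tau\lesssim\Theta$, we obtain $\mathcal E(F)\lesssim\Theta$. By Lemma 2, $\mathrm{var}(f,P_\rho)\lesssim n\Theta$. ∎

### A.7. Proof of Theorem 2(c) and Corollary 1

We will test the Poisson equation against a smoothed version of $f_0$. The operators $L_\pm$ act on functions of the increments, and are adjoint to each other in $L^2(\upsilon)$. Define
$$u_\pm:=(I-\tau L_\pm)^{-1}f_0,\qquad g_0:=\frac{u_++u_-}2,\qquad h_0:=\frac{u_+-u_-}2 .$$
These functions are bounded by $n^2$. Subtracting the two resolvent equations gives
$$\tfrac12(L_+-L_-)g_0=h_0/\tau-\tfrac12(L_++L_-)h_0.\tag{25}$$

**Lemma 5.** We have $\upsilon((u_\pm-f_0)^2)\lesssim n\tau^{4/3}$ and $\sum_i\upsilon((u_\pm\circ s_i-u_\pm)^2)\lesssim n\tau^{1/3}$.

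*Proof.* For TASEP on $\mathbb Z$ started from independent fair signs, (R2) gives
$$\mathbb E\big(f_0(\eta(t))-f_0(\eta(0))\big)^2=\sum_jp_t(j)\sum_i(a_{i+j}-a_i)^2\lesssim n(1+t)^{4/3}.$$

The same bound holds on the circle under $\upsilon$, for $t\le n/100$. To see this, note that the $\upsilon$-law of $(\eta_i)_{|i|\le n/4}$ has a bounded density with respect to independent fair signs, by Stirling's formula. Couple the processes on the circle and on $\mathbb Z$ by giving them the same initial increments and clocks on this arc. A discrepancy can reach the support of $(a_i)$ only through at least $n/8-2$ successive rings at neighbouring sites. This has probability $O(e^{-cn})$.

Let $S$ be an independent exponential time with mean $\tau\le\sqrt n$. Then $u_+=\mathbb E[f_0(\eta(S))\mid\eta(0)]$. The event $S>n/100$ has probability at most $e^{-\sqrt n/100}$, so
$$\Delta:=\mathbb E\big(f_0(\eta(S))-f_0(\eta(0))\big)^2=2\langle f_0,f_0-u_+\rangle_\upsilon\lesssim n\tau^{4/3}.$$
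By Jensen's inequality, $\upsilon((u_+-f_0)^2)\le\Delta$. Moreover,
$$\tfrac14\sum_i\upsilon\big((u_+\circ s_i-u_+)^2\big)=\langle u_+,-L_+u_+\rangle_\upsilon=\tau^{-1}\langle u_+,f_0-u_+\rangle_\upsilon\le\frac\Delta{2\tau}.$$
Time reversal gives the same bounds for $u_-$. ∎

Let $f:=f_0-\pi(f_0)$, let $F=g+\nu h$ solve $-\mathcal GF=f$, and write $\mathcal E:=\mathcal E(F)$. Set
$$\mathcal N^2:=\pi(h^2Wk/n).$$
Let $p$ be a function of the increments with $|p|\le2n^2$. The Cauchy–Schwarz inequality, (6) and the bound on $\upsilon(k<n/8)$ give
$$\pi(|hp|)\lesssim\mathcal N\,\big(\upsilon(p^2)+1\big)^{1/2}.\tag{26}$$

*Step 1: a bound on the odd part.* We claim that
$$\mathcal N^2/\tau\lesssim\mathcal E+n^{7/2}.\tag{27}$$
If $V\ge1/(K\tau)$, this follows from (8). Otherwise, $\tau=\sqrt n$ by Assumption 2(ii). In that case, let $Y:=\sum_eQ\,\bar h^2\,\nabla\vartheta$. On every edge,
$$2\bar h\,\nabla(\vartheta h)-\nabla(\vartheta h^2)=\bar h^2\nabla\vartheta-\tfrac14(\nabla h)^2\nabla\vartheta .$$
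Sum this identity with weights $Q$. Use (10) with $a=\vartheta h$, and (9) with $a=\vartheta h^2$. We obtain
$$Y\le2|\langle\vartheta h,f\rangle|+\Big|\sum_eQ\,\nabla g\,(\bar\vartheta\nabla h+\bar h\nabla\vartheta)\Big|+C\mathcal E\lesssim n^{3/2}\mathcal N+\mathcal E+\sqrt{\mathcal EY},$$
where we applied (26) to $p=f$. Hence $Y\lesssim n^{3/2}\mathcal N+\mathcal E$.

On the other hand, $n^{-1/2}\mathcal N^2\lesssim Y+D(h)$, because $\nabla\vartheta\asymp n^{-3/2}W$. It follows that $\mathcal N^2\lesssim n^2\mathcal N+\sqrt n\,\mathcal E$, which gives (27).

*Step 2: testing against $g_0$.* By Lemma 5 and (6), $\|g_0-f_0\|^2\lesssim n^{5/3}$. Since $\|f\|^2\asymp n^3$, we have $\langle g_0,f\rangle\gtrsim n^3$. By (10),
$$n^3\lesssim\tfrac12\sum_eQ\,\nabla g_0\nabla g+\sum_eQ\,\bar h\,\nabla g_0.\tag{28}$$
By Lemma 5, the first sum is $O\big((n\tau^{1/3}\mathcal E)^{1/2}\big)$.

For the second sum, let $H(x):=\pi(x)h(x)$. On an edge $(x,y)$, both $Q\bar h-\bar H$ and $Q\nabla h-\nabla H$ are $O\big(n^{-3/2}Q\,(|h(x)|+|h(y)|)\big)$. By (25),
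$$\sum_e\bar H\,\nabla g_0=\tfrac12\sum_xH\,(L_+-L_-)g_0=\frac{\pi(hh_0)}\tau+\tfrac12\sum_e\nabla H\,\nabla h_0 .$$
Consequently,
$$\Big|\sum_eQ\bar h\nabla g_0\Big|\lesssim\frac{\pi(|hh_0|)}\tau+\sqrt{D(h)D(h_0)}+n^{-3/2}\sum_{e=(x,y)}Q\,\big(|h(x)|+|h(y)|\big)\big(|\nabla g_0|+|\nabla h_0|\big).$$
We bound these three terms with Lemma 5.

- By (26), the first is $O\big((n\tau^{1/3})^{1/2}\,\mathcal N/\sqrt\tau\big)$.
- The second is $O\big((n\tau^{1/3}\mathcal E)^{1/2}\big)$.
- By the Cauchy–Schwarz inequality with weight $W$, and (6), the third is $O\big((n\tau^{1/3})^{1/2}\,\mathcal N/n\big)$.

Combining these bounds with (27) and (28) gives
$$n^6\lesssim n\tau^{1/3}\big(\mathcal E+n^{7/2}\big).$$
Since $n^5\tau^{-1/3}\ge n^{29/6}$, we conclude that $\mathcal E\gtrsim n^5\tau^{-1/3}$. By Lemma 2,
$$\frac{\mathrm{var}(f,P_\rho)}{\|f\|^2}=\frac{2n\mathcal E}{\|f\|^2}-1\gtrsim n^3\tau^{-1/3}.\qquad∎$$

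*Proof of Corollary 1.* With $\tau=\sqrt n$, Assumption 2(ii) holds for every $\rho$. By (2), Assumption 2(i) holds for $\rho^{\rm a}$ and $\rho^*$. The first two claims follow from Theorem 2(b) and (c). Since $\rho_\nu^{\rm w}\ge1/2$, the rule $\rho^{\rm w}$ satisfies Assumption 2(ii) with $\tau=1$. The last claim follows from Theorem 2(a) and (c). ∎

### A.8. Proof of Theorem 3

Let $F\in L^2(\bar\pi)$ be complex and centred, let $\lambda\in\mathbb R$, and set $R:=(\mathcal G-\mathrm i\lambda)F$. Then $\mathcal E(F)\le\|F\|\|R\|$.

By Assumption 2 and Lemma 2, $\sup V\lesssim1/\tau\lesssim\pi(V)$. Thus (12) gives $|\pi(h)|^2\lesssim\tau\mathcal E(F)+\mathrm{Var}_\pi(h)$. Together with (24), this yields
$$\|F\|^2=\mathrm{Var}_\pi(g)+\mathrm{Var}_\pi(h)+|\pi(h)|^2\lesssim\Theta\|F\|\|R\|+\Theta\tau\|R\|^2 .$$
Hence $\|F\|\lesssim\Theta\|R\|$, uniformly in $\lambda$. By (R4), the norm of $e^{t(P_\rho-I)}$ on centred functions is at most $5e^{-ct/(n\Theta)}$. This proves the upper bound.

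For the lower bound, let $f$ be centred with $\|f\|=1$. By Lemma 2 and submultiplicativity,
$$\mathrm{var}(f,P_\rho)+1=2\int_0^\infty\langle f,e^{t(P_\rho-I)}f\rangle\,dt\le2\int_0^\infty e^{-\lfloor t/t_{\rm rel}\rfloor}\,dt\le4\,t_{\rm rel}.$$
Theorem 2(c) concludes the proof. ∎
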